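# The Price of Opting Out: Minimax Rates for Global Model Appeal with Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client has little reason to help train a model that fails her own loss requirement. A server that wants to maximize *global model appeal*, the fraction of clients whose requirement is met, therefore hears only from clients it already satisfies, unless it compels others to take part. We determine how much compulsion is needed. Clients are i.i.d., with arbitrary convex losses on $\mathbb R^d$ and arbitrary thresholds. The server compels $m\ge d$ clients and then invites $n$ more, each of whom participates only if the offered model meets her threshold. Participants disclose which models they would accept. We give a protocol, with running time exponential in $d$, whose expected shortfall from the best possible appeal is at most a constant times
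$$\frac{H}{m\,\ln\!\big(1+\sqrt{(m+n)H}/m\big)},\qquad H=d\,\big(1+\ln(1+n/m)\big).$$
We prove a matching lower bound when $d$ exceeds a constant times $\ln(n+2)$. In lower dimension the bounds agree up to a logarithmic factor. In every dimension, shortfall $\epsilon$ needs $\Theta(d/\epsilon)$ compelled clients when polynomially many invitations are available, against $\Theta(d/\epsilon^2)$ without invitations. In high dimension, all but a logarithmic factor of this saving is lost if volunteers report only their loss and gradient at the offered model.

## 1 Introduction

Federated learning (FL) trains one model on the data of many clients [2]. Cho, Jhunjhunwala, Li, Smith and Joshi [1] proposed to judge that model by its *appeal*: the fraction of clients whose loss falls below a personal threshold, such as the loss of a locally trained model. Their method, MaxFL, optimizes a sigmoid relaxation of this fraction.

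The largest gains reported in [1] come from experiments with flexible participation. Clients must take part during a short warm-up, and afterwards they take part only if the current model appeals to them. The convergence theorem of [1] does not cover this regime. It assumes uniformly sampled clients and concerns stationary points of the relaxation.

Opting out creates a circular problem. The server needs to hear from dissatisfied clients in order to satisfy them, and it must satisfy them in order to hear from them. We ask: (1) How many clients must be compelled before a nearly most appealing model can be learned? (2) To what extent can volunteers replace them?

We study i.i.d. clients with convex losses who disclose their set of acceptable models when they participate. Our contributions are as follows.

- **The minimax rate.** For $m\ge d$ mandatory clients and $n$ invitations, we find the optimal regret up to absolute constants when $d\gtrsim\ln(n+2)$, and up to a logarithmic factor otherwise (Theorem 3.1).
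- **A protocol that attains it.** The server keeps a lottery over models, and each participant moves a fixed share of the lottery onto the models she accepts. When $n\ge m$, the guarantee also holds on average for the models offered during training.
- **A sharp floor.** As the number of invitations grows, the optimal regret tends to $d/(m+1)$, up to a relative error of at most $e^{-(m+1)/d}$ (Theorem 3.2).
- **A limit on gradient messages.** Suppose $m\ge d\gtrsim\ln(n+2)$ and volunteers report only their loss and gradient at the offered model. Then the worst-case regret is $\Omega(\sqrt{d/(m\ln(n+2))})$, nearly what it is with no volunteers (Theorem 3.3).

These results concern the number of clients, and we do not claim computational efficiency. Section 4 discusses earlier work, and the appendices contain all proofs.

## 2 Problem Formulation

A client has a loss $f:\mathbb R^d\to\mathbb R$ and a threshold $\rho$. The loss is whichever one she uses to decide on participation, whether true or empirical. Her *acceptance set* is $S=\{w:f(w)\le\rho\}$, which may be empty. A *population* is a distribution $P$ over acceptance sets. We make the usual measurability assumptions without further comment. The letters $c,C$ denote positive absolute constants.

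**Definition 1 (Appeal).** The appeal of a model $w$ is $A(w)=P(w\in S)$. We write $A^*=\sup_wA(w)$.

This is the population version of the metric of [1], so it measures performance on unseen clients.

**Definition 2 (Flexible participation).** An $(m,n)$-protocol has three stages.

1. *Warm-up.* The server receives the acceptance sets of $m$ mandatory clients.
2. *Invitations.* For $t=1,\dots,n$, the server offers a model $w_t$ to a fresh client with set $S_t$. If $w_t\in S_t$, she volunteers and the server receives $S_t$. Otherwise the server learns only that she refused.
3. *Deployment.* The server outputs one model $\widehat w$.

The server may be adaptive and randomized. Its *regret* is $A^*-\mathbb E A(\widehat w)$.

### 2.1 Why the Warm-Up Matters

Invitations cannot replace the warm-up entirely, since a client with a small acceptance set in an unexpected place will never volunteer. Volunteers also form a biased sample: they over-represent the clients who like the models the server already favors.

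Two facts work in the server's favor. Clients who reject the best model need not be found at all. Moreover, if the server randomizes its offer, then a volunteer's acceptance set determines exactly how likely she was to appear. Her selection bias can thus be corrected, and mandatory clients are needed only to reach those whose chance of appearing is very small.

## 3 Proposed Solver

For $m\ge d$ and $n\ge0$, define
$$k=1+\frac nm,\qquad H=d\ln(ek),\qquad \lambda=\frac{\sqrt{(m+n)H}}{m},\qquad \phi=\frac{H}{m\ln(1+\lambda)}.$$

The server first builds a finite shortlist $V$ of models and then maintains a probability distribution $p$ on $V$. A client with set $S$ and budget $\beta>0$ changes it to
$$U_\beta(p,S)=\frac{p+\beta\,p(\cdot\mid S)}{1+\beta}.$$
If $p(S)=0$, the distribution is left unchanged.

**Algorithm 1** (for $m\ge16d$; otherwise use any fixed model). Set $M=\lfloor m/4\rfloor$, $T=\max\{n,M\}$, $\gamma=M/(2T)$ and $\eta=\gamma\ln(1+\lambda)/(1-\gamma)$.

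1. Split the mandatory clients into four batches of size $M$. Build $V$ from the first two batches, as in Lemma A.2, and store the third.
2. Let $p_1$ be uniform on $V$.
3. For $t=1,\dots,T$:
   - Offer $w_t\sim p_t$ to a fresh client. If $n<M$, simulate this invitation with the next client of the fourth batch.
   - Toss an independent coin with heads probability $\gamma$.
   - On heads, take the next stored set $S$ and let $p_{t+1}=U_{\lambda\eta}(p_t,S)$.
   - On tails, if the invited client volunteered, let $p_{t+1}=U_\eta(p_t,S_t)$.
   - In all other cases, including an exhausted store, let $p_{t+1}=p_t$.
4. Output $w_t$ for a uniformly random $t\in[T]$.

**Behavior of the update.** A client with $p(S)=q$ volunteers with probability $q$. When she does, she multiplies the weight of her models by $1+\eta/q$ before normalization. Her expected contribution to their log-weight is $q\ln(1+\eta/q)$, which is close to $\eta$ unless $q\lesssim\eta$. Volunteers therefore count equally, however rarely they appear, down to this level. The stored clients make up the deficit below it.

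**The shortlist.** By Helly's theorem, the minimum-norm model that satisfies a group of clients is determined by at most $d$ of them. Such models are our candidates. A chaining step thins them to a list with $\ln|V|\le2H$.

### 3.1 Regret Guarantees

**Assumption 3.1 (Convexity).** Acceptance sets are closed and convex.

**Assumption 3.2 (Sampling).** All mandatory and invited clients are independent draws from $P$.

We assume no smoothness, boundedness or similarity between clients. Let $R_d(m,n)$ be the infimum over $(m,n)$-protocols of the worst-case regret under these assumptions.

**Theorem 3.1 (Minimax rate).** *Under Assumptions 3.1 and 3.2, the following hold for all $m\ge d\ge1$ and $n\ge0$.*

*(a) Algorithm 1 has regret at most $C\phi$. If $n\ge m$, then also $\frac1n\sum_{t=1}^n\mathbb EA(w_t)\ge A^*-C\phi$.*

*(b) $R_d(m,n)\ge c\big(d/m+\sqrt{d/(m+n)}\big)$.*

*(c) If $d\ge C\ln(n+2)$, then $R_d(m,n)\ge c\phi$.*

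The bounds in (a) and (b) differ by a factor $O(\ln(em/d))$ at most. For large $m/d$, the rate behaves as follows.

| Number of invitations | Order of $\phi$ |
|---|---|
| $n\le m$ | $\sqrt{d/m}$ |
| $m\le n\le m^2/(d\ln(em/d))$ | $\sqrt{d\ln(en/m)/n}$ |
| $n=m^2/d$ | $(d/m)\ln(m/d)/\ln\ln(m/d)$ |
| $n\ge m^3/d^2$ | $d/m$ |

In every dimension, regret $\epsilon$ is thus attainable with $m=O(d/\epsilon)$ and $n=O(d/\epsilon^3)$. It is also attainable with
$$m=O\big(d\epsilon^{-1}\ln(1/\epsilon)\big),\qquad n=O\big(d\epsilon^{-2}\ln(1/\epsilon)\big).$$
This uses nearly as few clients in total as fully mandatory training, while compelling only an $O(\epsilon)$ fraction of them. By (c), the two logarithms cannot both be removed in high dimension.

**Theorem 3.2 (The opt-out floor).** *Under Assumptions 3.1 and 3.2, for all $d\ge1$ and $m\ge0$,*
$$\frac d{m+1}\Big(1-\big(1-\tfrac1d\big)^{m+1}\Big)\ \le\ \inf_nR_d(m,n)\ \le\ \frac d{m+1}.$$
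*The lower bound holds even for populations with $A^*=1$.*

Algorithm 1 asks volunteers about models other than the one offered. Some such information is necessary.

**Theorem 3.3 (Local reports).** *Let $m\ge d\ge C\ln(n+2)$. Suppose mandatory clients disclose everything, but invited clients reveal only whether they accept. Then every protocol has regret at least*
$$c\sqrt{\frac d{m\ln(n+2)}}$$
*on some population with losses $f(w)=\max\{0,1-\langle x,w\rangle\}$ and threshold $0$.*

In these populations a volunteer's loss and gradient at the offered model are almost surely zero. The bound therefore persists if she also reports them, or reports a local gradient update as in [1].

**Other criteria.** Theorem 3.1(a) extends to two criteria from [1] when participants disclose a convex loss $f$ and the threshold $\rho$.

- For the strict requirement $f(w)<\rho$, use the closed convex sets $\{(w,s):s>0,\ f(w)+1/s\le\rho\}$ in dimension $d+1$.
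- For the preferred-model loss $\mathbb E\min\{f(w),\rho\}$ with $\rho-f\le1$, lower each threshold by an independent uniform variable on $[0,1]$. The appeal then equals $\mathbb E(\rho-f(w))_+$.

In both cases the modified client is more demanding than the real one, so the server can simulate her response.

## 4 Related Work

### 4.1 Incentives and Drop-Out

Game-theoretic work on FL studies which coalitions are stable [3] and how much data each client contributes [4]. Hashimoto et al. [5] study the feedback between a model's losses and user retention. More recently, Yashwanth et al. [6] use stochastic aggregation to sustain rational participation, and Morishita [7] studies selection bias from enrollment and participation. We know of no earlier minimax analysis of appeal under flexible participation, or of the trade-off between mandatory and voluntary clients.

### 4.2 Compression and Partial Feedback

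The closest technique is due to Cohen et al. [8], in agnostic multiclass learning. Following [9], they build a finite proxy class. They then use multiplicative weights and $\widetilde O(d/\epsilon)$ examples to find a list that covers almost all examples on which the best hypothesis is correct. Our two-stage design follows theirs. A direct adaptation that offers uniformly random members of their list would use $\widetilde O(d/\epsilon)$ mandatory clients and $\widetilde O(d^2/\epsilon^3)$ invitations. Our contributions are the joint rate in $m$ and $n$, the guarantee during training, and the lower bounds. The endpoint $n=0$ is the ordinary full-information problem.

Lemma A.1 is the classical sampling argument for random convex programs [10, 11]. Lemma A.2 uses chaining with a variance penalty at each scale, in the spirit of [16]. The map $U_\beta$ is the Soft-Bayes update [12], and its role here resembles importance weighting in Exp3 [13]. Feedback that arrives only after acceptance is related to apple tasting [14], and paid observations appear in label-efficient prediction [15].

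The proof of Theorem 3.1(c) adapts the truncated second-moment method, used for instance in [17], to adaptive invitations. Theorem 3.3 uses a hidden direction with a periodic signal, an idea from [18, 19].

## 5 Concluding Remarks

For i.i.d. clients with convex losses who disclose their acceptance sets when they participate, volunteers reduce the required number of mandatory clients from order $d/\epsilon^2$ to order $d/\epsilon$, and no further.

Three limitations remain. For $d<C\ln(n+2)$ our bounds leave a logarithmic gap at intermediate values of $n$. The shortlist can be exponentially large in $d$. Finally, we assume that clients report truthfully and are each invited once.

## Appendix A. Proof of the Upper Bound

### A.1 Preliminaries

Write $\mathbf 1_w=\mathbf 1\{w\in S\}$, $u=d/m\le1$ and $h=H/m=u\ln(ek)$. Then $\lambda=\sqrt{kh}$ and $\phi=h/\ln(1+\lambda)$.

We have $\lambda/(1+\lambda)\le\ln(1+\lambda)\le\lambda$. Also $\lambda\le k$, so $\ln(1+\lambda)\le\ln(ek)$. Hence
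$$\max\{u,\sqrt{h/k}\}\le\phi\le h+\sqrt{h/k}.\tag{1}$$
In particular $1+k\phi\le1+\lambda+\lambda^2\le(1+\lambda)^2$, which gives
$$\phi\ln(1+k\phi)\le2h.\tag{2}$$

If $k\ge u^{-2}$, then $\lambda\ge k^{1/4}$ and so $\phi\le6u$. If $k<u^{-2}$, then $\ln(ek)\le2\ln(e/u)$. Together with (1), this justifies the comparison of (a) and (b) after Theorem 3.1.

For a finite family $\mathcal F$ of closed convex sets with a common point, let $\mu(\mathcal F)$ be the unique minimum-norm point of the intersection. Set $\mu(\emptyset)=0$. For i.i.d. sets $S_1,\dots,S_N$, let $W_N$ consist of the points $\mu(\mathcal B)$, where $\mathcal B$ ranges over intersecting subfamilies of size at most $d$. For $N\ge d$ we have $|W_N|\le(eN/d)^d$.

**Lemma A.1 (Candidates).** *Fix $w$ and let $v=\mu(\{S_i:i\le N,\ w\in S_i\})$. Then $v\in W_N$ and $\mathbb E\,P(w\in S,\ v\notin S)\le d/(N+1)$.*

*Proof.* We first show that every intersecting family $\mathcal F$ has a subfamily $\mathcal B$ with $|\mathcal B|\le d$ and $\mu(\mathcal B)=\mu(\mathcal F)$. This is clear if $\mu(\mathcal F)=0$. Otherwise, the members of $\mathcal F$ and the open ball of radius $\|\mu(\mathcal F)\|$ about the origin have no common point. By Helly's theorem, at most $d+1$ of these sets already have no common point. The ball must be among them, and the others form $\mathcal B$. Thus $v\in W_N$.

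Now draw $N+1$ sets and let $\mathcal F$ consist of those that contain $w$. Call a member *essential* if it does not contain the minimum-norm point of the other members. Removing a member outside $\mathcal B$ leaves $\mu(\mathcal F)$ unchanged, so at most $d$ members are essential. By exchangeability, $S_{N+1}$ is an essential member with probability at most $d/(N+1)$. ∎

### A.2 The Shortlist

**Lemma A.2.** *Let $M\ge d$ and $k\ge1$. From two batches of $M$ clients one can construct a set $V$ such that $\ln|V|\le2d\ln(ek)$ and*
$$\mathbb E\max_{v\in V}A(v)\ge A^*-\frac{2d}M-C\sqrt{\frac d{kM}}.$$

*Proof.* **Construction.** Let $J$ be the largest integer with $2^Jd\le M$, and let $i=\min\{J,\lceil2\log_2k\rceil\}$. From the first batch form $V_j=W_{2^jd}$ for $i\le j\le J$. Then $\ln|V_j|\le d(1+j\ln2)$, and in particular $\ln|V_i|\le2d\ln(ek)$.

For $i<j\le J$, put $\eta_j=\frac12\sqrt{2^jd/M}\le\frac12$. For $v\in V_{j-1}$ and $v'\in V_j$, let $D_j(v,v')$ be the average over the second batch of
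$$g-\eta_jg^2,\qquad g=\mathbf 1_{v'}-\mathbf 1_v.$$
For each starting point in $V_i$, choose a path through $V_i,V_{i+1},\dots,V_J$ that maximizes the sum of the scores $D_j$. Let $V$ be the set of endpoints of these paths. Then $|V|\le|V_i|$.

**Scores rarely overestimate.** Condition on the first batch. Since $e^{x-x^2}\le1+x$ for $x\ge-\frac12$,
$$\mathbb E\exp\big(M\eta_j[D_j(v,v')-A(v')+A(v)]\big)\le1.$$
Let $Z_j$ be the maximum of the bracket over all pairs $(v,v')$. Jensen's inequality gives
$$\mathbb EZ_j\le\frac{2d(j+1)}{M\eta_j}=4(j+1)2^{-j/2}\sqrt{d/M}.$$

**One path scores well.** Fix $\xi>0$ and a model $w$ with $A(w)\ge A^*-\xi$. Let $v_j\in V_j$ be the point that Lemma A.1 assigns to $w$. Then
$$\mathbb E\,P(\mathbf 1_{v_j}\ne\mathbf 1_w)=2\,\mathbb E\,P(w\in S,v_j\notin S)+\mathbb EA(v_j)-A(w)\le2^{1-j}+\xi.$$
By the triangle inequality, $\mathbb E\,P(\mathbf 1_{v_j}\ne\mathbf 1_{v_{j-1}})\le6\cdot2^{-j}+2\xi$. Therefore
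$$\mathbb ED_j(v_{j-1},v_j)\ge\mathbb E[A(v_j)-A(v_{j-1})]-3\cdot2^{-j/2}\sqrt{d/M}-\xi.$$

Let $\bar v\in V$ be the endpoint of the path chosen for the starting point $v_i$. That path scores at least as much as $(v_i,\dots,v_J)$, so
$$A(\bar v)-A(v_i)\ge\sum_{j=i+1}^J\big(D_j(v_{j-1},v_j)-Z_j\big).$$
Lemma A.1 also gives $\mathbb EA(v_J)\ge A(w)-2d/M$. Taking expectations and letting $\xi\to0$, we obtain
$$\mathbb E\max_VA\ge A^*-\frac{2d}M-\sqrt{\frac dM}\sum_{j=i+1}^J(4j+7)2^{-j/2}.$$
The sum is empty if $i=J$. Otherwise $2^i\ge k^2$, and the sum is at most $C2^{-i/4}\le Ck^{-1/2}$. ∎

### A.3 The Lottery

**Lemma A.3.** *Fix a finite set $V$, integers $T\ge M\ge1$ and any $\lambda>0$. Steps 2 and 3 of Algorithm 1 satisfy*
$$\max_{v\in V}A(v)-\frac1T\sum_{t=1}^T\mathbb EA(w_t)\le\frac{2\ln|V|}{M\ln(1+\lambda)}+\frac{\lambda M}T+e^{-M/6}.$$

*Proof.* The number of heads is binomial with mean $M/2$. By the Chernoff bound it exceeds $M$ with probability at most $e^{-M/6}$. At this cost we may assume that the store is unlimited.

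Fix $v\in V$. An update with set $S$ and budget $\beta$ changes $\ln p(v)$ by at least $\mathbf 1_v\ln(1+\beta/p(S))-\beta$. Condition on the past before round $t$, and write $q=p_t(S)$ for $S\sim P$. An invited client with set $S$ volunteers with probability $q$, and $\mathbb E_Sq=\mathbb E[A(w_t)\mid p_t]$. The expected change of $\ln p_t(v)$ is therefore at least
$$\mathbb E_S\Big[\mathbf 1_v\Big((1-\gamma)\,q\ln\big(1+\tfrac\eta q\big)+\gamma\ln\big(1+\tfrac{\lambda\eta}q\big)\Big)\Big]-(1-\gamma)\eta\,\mathbb E[A(w_t)\mid p_t]-\gamma\lambda\eta.$$
Here $q>0$ whenever $v\in S$.

Put $x=\eta/q$. From $\ln(1+x)\ge x/(1+x)$, and from concavity of the logarithm,
$$q\ln(1+\eta/q)\ge\eta\,(1-\min\{1,x\}),\qquad\ln(1+\lambda x)\ge\min\{1,x\}\ln(1+\lambda).$$
We chose $\eta$ so that $(1-\gamma)\eta=\gamma\ln(1+\lambda)$. The two terms containing $\min\{1,x\}$ therefore cancel, and the expected change is at least
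$$(1-\gamma)\eta\,\big(A(v)-\mathbb E[A(w_t)\mid p_t]\big)-\gamma\lambda\eta.$$
The total change over all rounds is at most $\ln|V|$. Summing and dividing by $T(1-\gamma)\eta$ bounds the average regret against $v$ by
$$\frac{\ln|V|}{T\gamma\ln(1+\lambda)}+\frac{\gamma\lambda}{1-\gamma}.$$
Substituting $\gamma=M/(2T)\le\frac12$ finishes the proof. ∎

### A.4 Proof of Theorem 3.1(a)

If $m<16d$, then $\phi\ge u>1/16$ by (1), and the claim is trivial. Otherwise $M\ge m/5$ and $M/T\le2/k$. The shortlist is independent of the clients used in Step 3, so Lemmas A.2 and A.3 give
$$A^*-\frac1T\sum_t\mathbb EA(w_t)\le\frac{2d}M+C\sqrt{\frac d{kM}}+\frac{4H}{M\ln(1+\lambda)}+\frac{2\lambda}k+e^{-M/6}.$$
Since $\lambda/k=\sqrt{h/k}$ and $e^{-M/6}\le6/M$, every term is $O(\phi)$ by (1). The left side equals the regret of the output. When $n\ge m$ we have $T=n$, which gives the second claim. ∎

## Appendix B. The Floor and the Lower Bounds

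We call the $n$ offers and the final output the protocol's *selections*. Its internal randomness is treated as part of the transcript. We use the spherical cap bound [20, Lemma 2.2]: if $\zeta$ is uniform on the unit sphere of $\mathbb R^d$, $\|w\|\le1$ and $0<s<1$, then
$$\Pr(|\langle w,\zeta\rangle|>s)\le2e^{-ds^2/2}.\tag{3}$$

### B.1 Proof of Theorem 3.2

**Upper bound.** By Lemma A.1, $\mathbb E\max_{W_m}A\ge A^*-d/(m+1)$. Offer each of the at most $2^m$ members of $W_m$ equally often, and output the one accepted most often. By Hoeffding's inequality, the additional regret tends to zero as $n\to\infty$, uniformly in $P$.

**Lower bound.** Fix $n$ and integers $L,q\ge2$. Draw $y$ uniformly from $[0,1)^d$. Let $I_{j,\ell}$ be the closed interval of length $q^{-\ell}$ determined by the first $\ell$ digits of $y_j$ in base $q$. A client has a uniform type $(j,\ell)\in[d]\times[L]$ and accepts $w$ exactly when $w_j\in I_{j,\ell}$. Every client accepts $y$, so $A^*=1$.

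Let $\ell_j$ be the largest level among mandatory clients with coordinate $j$, or $0$ if there is none. Call the type $(j,\ell)$ *hidden* if $\ell>\ell_j$. Condition on the mandatory types and on the first $\ell_j$ digits of each $y_j$.

Consider a modified run in which every invited client of hidden type refuses. Its selections are independent of the remaining digits. For each $j$ with $\ell_j<L$, each selection therefore has $w_j\in I_{j,\ell_j+1}$ with probability at most $2/q$.

If this never happens, the real run coincides with the modified run, and all hidden types reject its output. The regret, averaged over $y$, is thus at least the expected mass of hidden types minus $2d(n+1)/q$. This equals
$$\frac1L\sum_{i=1}^L\Big(1-\frac i{dL}\Big)^m-\frac{2d(n+1)}q.$$
Letting $q\to\infty$ and then $L\to\infty$ gives $\int_0^1(1-s/d)^m\,ds$, which is the stated bound. ∎

### B.2 Proof of Theorem 3.1(b)

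Theorem 3.2 gives $R_d(m,n)\ge cd/m$. For the other term, reveal all $N=m+n$ clients to the server and put $\epsilon=\frac14\sqrt{d/N}$.

Fix $\sigma\in\{\pm1\}^d$. A client draws $j$ uniformly from $[d]$. She then draws a sign $s$, equal to $\sigma_j$ with probability $(1+\epsilon)/2$, and accepts $\{w:sw_j\ge1\}$. Each coordinate in which the output has the wrong sign costs at least $\epsilon/d$.

Flipping one coordinate of $\sigma$ changes the law of the sample by a Kullback–Leibler divergence of at most $4N\epsilon^2/d=1/4$. By Pinsker's inequality, for uniform $\sigma$ each sign is wrong with probability at least $1/4$. The regret is therefore at least $\epsilon/4$. ∎

### B.3 Proof of Theorem 3.1(c)

We plant a small group of clients who all accept a hidden model $v$. Offers close to $v$ would be very informative. The main step is to show that the server cannot even find the neighborhood of $v$ until it has enough information to locate $v$ to high precision.

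**Lemma B.1.** *There are absolute constants $a_0,c_0,C_0>0$ with the following property. Suppose that $d\ge C_0\ln(n+2)$, $0<a\le a_0$ and $0<\epsilon\le\sqrt a$. Put $\kappa=\epsilon\ln(1+\epsilon/a)$. If*
$$(m+na)\,\kappa\le c_0\,d\ln(1/a),$$
*then $R_d(m,n)\ge\epsilon/4$.*

*Proof.* Throughout, $a_0$ and $c_0$ are sufficiently small and $C_0$ is sufficiently large.

**Step 1: Populations.** Let $G\sim\mathcal N(0,1)$, and choose $b$ with $\Pr(1\le G\le1+b)=a$. Put $r=a^{1/4}$. For small $a_0$ we have $b\le5a$ and $b\le r/8$. Under the null population $P_0$, a client draws $x\sim\mathcal N(0,I_d)$ and has
$$S=\{w:\|w\|\le1,\ 1\le\langle x,w\rangle\le1+b\}.$$
We let participants reveal $x$ itself.

The function $te^{-t^2/2}$ decreases on $[1,\infty)$. Differentiating in $s$ then shows that $\Pr(1\le sG\le1+b)$ is nondecreasing on $(0,1]$. Hence $p_w:=P_0(w\in S)\le a$ for all $w$, with equality on the unit sphere. For a unit vector $v$, define
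$$P_v=(1-\epsilon)P_0+\epsilon P_0(\cdot\mid v\in S).$$
Its density with respect to $P_0$ is $1+\epsilon g_v$, where $g_v=\mathbf 1_v/a-1$.

For a unit vector $\zeta$, call $w$ *near* if $\|w\|\le1$ and $|\langle w,\zeta\rangle|>1/8$. Call it *far* otherwise. Fix a protocol, and let $E$ be the event that some selection is near. Under $P_0$ the selections do not depend on $\zeta$. By (3) and averaging, we can fix $\zeta$ so that
$$P_0(E)\le2(n+1)e^{-d/128}.\tag{4}$$

Take a maximal $r$-separated subset of the ball of radius $1/9$ in $\zeta^\perp$, and lift it to the unit sphere by $z\mapsto z+\sqrt{1-\|z\|^2}\,\zeta$. The result is an $r$-separated set $\Gamma$ of unit vectors within distance $1/8$ of $\zeta$. Its size $N$ is at least $(9r)^{-(d-1)}$, so
$$\ln N\ge\tfrac1{10}\,d\ln(1/a).\tag{5}$$

**Step 2: Joint acceptance.** For distinct $v,v'\in\Gamma$ and far $w$, we claim that
$$P_0(v'\in S\mid v\in S)\le\frac{3a}r,\qquad P_0(w\in S\mid v\in S)\le3a,\qquad P_0(w\in S\mid v,v'\in S)\le3a.\tag{6}$$

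Since $r\le\|v-v'\|\le1/4$, the variance of $\langle x,v'\rangle$ given $\langle x,v\rangle$ is at least $63r^2/64$. Its conditional density is thus at most $1/(2r)$, which proves the first bound.

For the other two bounds we may assume $\|w\|\le1$. Then $|\langle w,v\rangle|$ and $|\langle w,v'\rangle|$ are at most $1/4$. Given $\langle x,v\rangle\in[1,1+b]$, the variable $\langle x,w\rangle$ is Gaussian with mean at most $(1+b)/4\le1/2$. Given both $\langle x,v\rangle$ and $\langle x,v'\rangle$ in $[1,1+b]$, it is Gaussian with mean
$$\frac{\langle w,v+v'\rangle\langle x,v+v'\rangle}{\|v+v'\|^2}+\frac{\langle w,v-v'\rangle\langle x,v-v'\rangle}{\|v-v'\|^2}\le\frac{16}{63}(1+b)+\frac br\le\frac12.$$
At distance at least $1/2$ from its mean, a Gaussian of any variance has density at most $2/\sqrt{2\pi e}<1/2$. Both conditional probabilities are therefore at most $b/2\le3a$. This proves (6).

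Under $P_v$, the model $v$ has appeal $(1-\epsilon)a+\epsilon$. By (6), a far model has appeal at most $(1-\epsilon)a+3a\epsilon$. A far output thus loses at least $\epsilon/2$, and it suffices to find $v\in\Gamma$ with $P_v(E)\le1/2$.

**Step 3: Likelihood ratios.** Stop the protocol as soon as it makes a near selection, before that model is offered. The stopped transcript determines $E$. Let $L_v$ be its likelihood ratio under $P_v$ with respect to $P_0$.

A mandatory client or a volunteer contributes the factor $1+\epsilon g_v$ to $L_v$. A refusal of a far offer $w$ contributes $1-\epsilon\delta_v/(1-p_w)$, where
$$\delta_v=\mathbb E_0[\mathbf 1_wg_v]=P_0(w\in S\mid v\in S)-p_w.$$
By (6), $|\delta_v|\le3a$. Hence $|\delta_v\delta_{v'}|/(1-p_w)\le a$ for all $v,v'\in\Gamma$.

Let $v\ne v'$. For a mandatory client, the null expectation of the product of the two factors is $1+\epsilon^2\,\mathbb E_0[g_vg_{v'}]\le1+3\epsilon^2/r$. For a far invitation it is
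$$1+\epsilon^2\Big(\mathbb E_0[\mathbf 1_wg_vg_{v'}]+\frac{\delta_v\delta_{v'}}{1-p_w}\Big)\le1+\frac{11a\epsilon^2}r,$$
by (6) and $g_vg_{v'}\le\mathbf 1_v\mathbf 1_{v'}/a^2+1$. Conditioning successively on the past gives
$$\mathbb E_0[L_vL_{v'}]\le e^B,\qquad B=11(m+na)\epsilon^2/r.$$
Now $\epsilon^2\le(a+\epsilon)\kappa\le2\sqrt a\,\kappa$. The hypothesis of the lemma therefore gives
$$B\le22c_0\,d\,a^{1/4}\ln(1/a)\le d/256.\tag{7}$$

Next we bound the Kullback–Leibler divergence. A step with likelihood factor $1+z$ contributes $\mathbb E_0\psi(z)$, where
$$\psi(z)=(1+z)\ln(1+z)-z\le\min\{z^2,\ z\ln(1+z)\}.$$
Note that $\epsilon^2\le\kappa$. A mandatory client contributes at most $a\cdot\kappa/a+\epsilon^2\le2\kappa$.

For a far invitation there are three cases. Volunteers with $v\in S$ contribute at most $3a^2\cdot\kappa/a$. Other volunteers contribute at most $a\epsilon^2$, and a refusal contributes at most $a\epsilon^2$. The total is at most $5a\kappa$.

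By the chain rule, $\mathbb E_v\ln L_v\le5(m+na)\kappa$. The negative part of $\ln L_v$ has $P_v$-expectation at most $1/e$. Markov's inequality, the hypothesis and (5) now give
$$P_v(L_v>N)\le\frac{5(m+na)\kappa+1}{\ln N}\le\frac14.\tag{8}$$

**Step 4: Truncated second moment.** Let $\bar L=\frac1N\sum_{v\in\Gamma}L_v\mathbf 1\{L_v\le N\}$. Since $\mathbb E_0L_v=1$, the diagonal terms contribute at most $1$ to $\mathbb E_0\bar L^2$. Hence $\mathbb E_0\bar L^2\le1+e^B$. By (8), Cauchy–Schwarz, (4) and (7),
$$\frac1N\sum_{v\in\Gamma}P_v(E)\le\frac14+\mathbb E_0[\bar L\mathbf 1_E]\le\frac14+\sqrt{4(n+1)e^{-d/256}}\le\frac12.$$
The last inequality uses $d\ge C_0\ln(n+2)$. ∎

**Completing the proof.** We may assume $a_0\le1/e$ and $c_0\le1$. There are three cases.

1. If $k<1/a_0$, then (1) gives $\phi\le C(u+\sqrt{u/k})$, and part (b) applies.
2. If $\phi>k^{-1/2}$, then (2) gives $\phi\le2u\ln(ek)/\ln(1+\sqrt k)\le7u$, and part (b) applies again.
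3. Otherwise take $a=1/k$ and $\epsilon=c_0\phi/8\le\sqrt a$. Then $m+na\le2m$, and (2) gives $\kappa\le c_0h/4$. Thus $(m+na)\kappa\le c_0H/2\le c_0d\ln k$. Lemma B.1 yields $R_d(m,n)\ge c_0\phi/32$. ∎

### B.4 Proof of Theorem 3.3

A client with vector $x$ accepts $\{w:\langle x,w\rangle\ge1\}$. Let $P_0$ be the population with $x\sim\mathcal N(0,I_d)$, and put
$$\alpha=\sqrt{d/(8m)},\qquad\omega=2\sqrt{\ln(100(n+1))}>4.$$
For a unit vector $\zeta$, let $P_\zeta$ have density $1+\alpha\sin(\omega\langle x,\zeta\rangle)$ with respect to $P_0$.

**The optimum.** The models $s\zeta$ with $s\to\infty$ show that
$$A^*\ge\frac12+\frac\alpha{\sqrt{2\pi}}\int_0^\infty e^{-t^2/2}\sin(\omega t)\,dt.$$
As a function of $\omega$, the integral solves $F'=1-\omega F$ with $F(0)=0$. It therefore equals $e^{-\omega^2/2}\int_0^\omega e^{s^2/2}ds$, which is at least $(1-e^{-\omega^2/2})/\omega$. Hence $A^*\ge\frac12+\frac\alpha{3\omega}$.

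**Far models.** Call $w$ *near* if $\langle w,\zeta\rangle^2>\|w\|^2/2$, and *far* otherwise. For far $w$, the conditional law of $\langle x,\zeta\rangle$ given $\langle x,w\rangle$ under $P_0$ is Gaussian with variance at least $1/2$. So
$$|P_\zeta(w\in S)-P_0(w\in S)|\le\alpha e^{-\omega^2/4}\le\min\Big\{\frac\alpha{6\omega},\ \frac1{100(n+1)}\Big\}.\tag{9}$$
Since $P_0(w\in S)\le1/2$, a far output loses at least $\alpha/(6\omega)$.

**Near models are not found.** Fix a protocol and let $E$ be the event that some selection is near. By (3), we can fix $\zeta$ with $P_0(E)\le2(n+1)e^{-d/4}$.

Let $Q$ be the law of a run whose mandatory clients come from $P_\zeta$ and whose invited clients come from $P_0$. Its likelihood ratio with respect to the null run has second moment at most $(1+\alpha^2)^m\le e^{d/8}$. By Cauchy–Schwarz and the assumption on $d$,
$$Q(E)\le\sqrt{2(n+1)e^{-d/8}}\le\tfrac14.$$

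An invitation returns a single bit. By (9), the real run under $P_\zeta$ can therefore be coupled with the run under $Q$ so that they agree up to the first near selection, except with probability $1/100$. Thus $P_\zeta(E)\le1/2$, and the regret is at least
$$\frac{\alpha}{12\omega}\ge c\sqrt{\frac d{m\ln(n+2)}}.\qquad∎$$
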